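\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Regret and decision time of inflated UCB in A/B tests:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Degenne, Nedelec, Calauz\`enes and Perchet showed that, on two arms, UCB with its exploration term multiplied by $\alpha>1$ identifies the best arm in bounded time while keeping a small regret. We prove their theorem from the Chernoff bound at fixed sample sizes and one linear inequality, without peeling, martingales or maximal inequalities. The argument also improves their constant to $4\alpha^2/(\alpha+1)^2$, which is monotone in $\alpha$.

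One further lemma, also proved without peeling, recovers the non-asymptotic form of their result, with an error probability that is uniform in the gap.
\end{abstract}

\section*{Introduction}

An A/B test should end quickly, and it should send few users to the worse option while it lasts. The algorithm UCB$_\alpha$ of Degenne et al.~\cite{DNCP} balances these goals with a single parameter. It samples according to confidence intervals inflated by a factor $\alpha$, and stops when the uninflated intervals separate. The main theorem of \cite{DNCP} bounds both its regret and its decision time.

The original proof has two costly parts. The first is a finite-time law of the iterated logarithm, obtained from a maximal inequality on intervals and a peeling whose ratio is tuned to the confidence level. The second is the analysis of the allocation. The worse arm is bounded in two different ways, for small and for large $\alpha$, and the better arm is then compared with it through an invariant maintained along the whole run.

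To remove the first part, we let the confidence intervals fail by a small margin. A plain union bound then converges, and the margin costs only a vanishing fraction of the gap.

To shorten the second, we show that each arm has a fixed threshold and is never pulled once its confidence width is below it. Both thresholds come from the same inequality, read at a single stage, for all values of $\alpha$.

\subsection*{Regret and decision time with two arms}

\textsl{Framework.} The arms $\cA$ and $\cB$ have means $r^\cA$ and $r^\cB$, with gap $\Delta=r^\cA-r^\cB>0$. Successive pulls of arm $i$ reveal the terms of an iid sequence $X^i_1,X^i_2,\dots$ which is $\sigma^2$-subGaussian: $\EE e^{\lambda(X^i_1-r^i)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Let $\hat r^i_n$ be the average of the first $n$ terms. By the Chernoff bound, for $x\ge0$ and either sign,
\begin{equation}\label{eq:chernoff}
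\PP\big\{\pm(\hat r^i_n-r^i)\ge x\big\}\le e^{-nx^2/(2\sigma^2)} .
\end{equation}

\noindent\textsl{Objective.} Let $N_i$ be the number of pulls of arm $i$ over the whole run. We want high-probability bounds on the decision time and on the regret at that time,
\[
\tau_d=N_\cA+N_\cB\qquad\text{and}\qquad R(\tau_d)=\Delta N_\cB .
\]
The confidence parameter is $\delta$, and $L=\log(1/\delta)$. We assume $L\ge3$ throughout; the concentration lemma of \cite{DNCP}, as applied there, needs $L\ge4$. As in that paper, $o(1)$ is a deterministic quantity that tends to $0$ with $\delta$ when $\sigma$, $\Delta$ and $\alpha$ are fixed.

\subsection*{Literature review}

\textsl{Regret and identification.} UCB was analysed in finite time by Auer et al.~\cite{ACF}, and lil'UCB \cite{JMNB} uses an inflated exploration term to identify the best arm. The closest work is \cite{DNCP}, which contains the only earlier proof of the theorem that we know. The inequalities expressing concentration, continuation and the choice of an arm all appear there; we combine them differently. Later papers on the two objectives \cite{ZCT,ZY,YTJ} analyse other algorithms.

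\medskip\noindent\textsl{Concentration.} Iterated-logarithm bounds are usually proved by peeling or by mixtures of supermartingales; see \cite{HRMS}. We borrow two known ideas.
\begin{itemize}
\item[--] Adding a margin to make a union bound over sample sizes summable is standard in the asymptotic regret analysis of UCB \cite[Chapter 8]{LS}. This is the idea used in Section~\ref{sec:main}.
\item[--] Truncating a flat mixture of exponential supermartingales goes back to Robbins \cite{Rob} and was developed by Wang and Ramdas \cite{WR}. Appendix~\ref{app:conc} combines it with the summation of drifts used for almost supermartingales \cite{RS}. Koolen et al.~\cite{KPL} obtain a related bound from another improper mixture. This idea is needed only for Section~\ref{sec:ext}.
\end{itemize}
None of the proofs below relies on a result from these works.

\section{Simultaneous Bounds on Regret and Decision Time}\label{sec:main}

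For $n\ge3$, set
\[
\ell_n=\log\frac{\kappa\log^2 n}{\delta},\qquad \varepsilon_n=\sqrt{\frac{2\sigma^2\ell_n}{n}} .
\]
The algorithm is defined in \cite{DNCP} with $\kappa=3$, and analysed in its appendix with $\kappa=2$ and three initial pulls of each arm. We use the same initialization and allow either value of $\kappa$. For $\alpha\in[1,\infty]$, let $\beta=1/\alpha\in[0,1]$. Maximizing $\hat r+\alpha\varepsilon$ amounts to maximizing $\beta\hat r+\varepsilon$, a form that includes $\alpha=\infty$. At that value, expressions in $\alpha$ are read as limits.

\begin{algorithm}[ht]
\caption{UCB$_\alpha$ \cite{DNCP}. The current number of pulls of arm $i$ is $n_i$.}
\begin{algorithmic}[1]
\State Pull each arm three times
\While{$|\hat r^\cA_{n_\cA}-\hat r^\cB_{n_\cB}|\le\varepsilon_{n_\cA}+\varepsilon_{n_\cB}$}
\State Pull an arm $i$ that maximizes $\beta\hat r^i_{n_i}+\varepsilon_{n_i}$
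\EndWhile
\State \Return the arm with the larger empirical mean
\end{algorithmic}
\end{algorithm}

Ties, in the sampling rule or in the stopping rule, may be resolved arbitrarily. Here is the result to be reproved. Its error probability $\widetilde\delta$ is an explicit function of $\delta$ lying between $\delta$ and $23\delta L$.

\begin{proposition}[{\cite[Theorem 3]{DNCP}}]\label{prop:old}
Let $c_\alpha=\min\big\{\frac{(\alpha+1)^2}{4},\frac{4\alpha^2}{(\alpha-1)^2}\big\}$. With probability greater than $1-\widetilde\delta$,
\[
R(\tau_d)\le\Big(\frac{8\sigma^2}{\Delta}c_\alpha+\Delta\Big)L\,(1+o(1)),
\qquad
\tau_d\le\frac{\alpha^2+1}{(\alpha-1)^2}\Big(\frac{16\sigma^2}{\Delta^2}c_\alpha+1\Big)L\,(1+o(1)).
\]
\end{proposition}

We prove it with smaller constants.

\begin{theorem}\label{thm:main}
Let $\alpha\in[1,\infty]$ and $c^*_\alpha=\frac{4\alpha^2}{(\alpha+1)^2}$. As soon as $L>4\sigma^2/\Delta^2$, there is an event of probability greater than $1-\delta$ on which UCB$_\alpha$ does not return $\cB$ and
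\[
R(\tau_d)\le\frac{8\sigma^2}{\Delta}\,c^*_\alpha\,L\,(1+o(1)).
\]
If $\alpha>1$, then on the same event it returns $\cA$ at a time
\[
\tau_d\le\frac{\alpha^2+1}{(\alpha-1)^2}\,\frac{16\sigma^2}{\Delta^2}\,c^*_\alpha\,L\,(1+o(1)).
\]
\end{theorem}

Since $4\alpha\le(\alpha+1)^2$ and $\alpha-1\le\alpha+1$, we have $c^*_\alpha\le c_\alpha$. Hence Theorem~\ref{thm:main} implies Proposition~\ref{prop:old}, which is a statement about $\delta\to0$. Section~\ref{sec:ext} gives bounds with no condition linking $\delta$ to the gap.

The constant $c^*_\alpha$ increases from $1$ at $\alpha=1$ to $4$ at $\alpha=\infty$. By contrast, $c_\alpha$ peaks at about $6.85$ for $\alpha=2+\sqrt5$, where $c^*_\alpha\approx2.62$. This confirms the remark in \cite{DNCP} that the peak comes from the method of proof.

\subsection{Why is a union bound enough? The complete proof}\label{sec:proof}

At any stage after the initialization, write
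\[
D=\hat r^\cA_{n_\cA}-\hat r^\cB_{n_\cB},\qquad a=\varepsilon_{n_\cA},\qquad b=\varepsilon_{n_\cB}.
\]

\paragraph{Step 1: a union bound with a margin.}
Let $\eta=\sigma/\sqrt L$ and $\Gamma=\Delta-2\eta>0$. For $n\ge3$ we have $\ell_n\ge L+\log2$, so
\[
\frac{n(\varepsilon_n+\eta)^2}{2\sigma^2}\ \ge\ \ell_n+\frac{n\varepsilon_n\eta}{\sigma^2}\ =\ \ell_n+\sqrt{\frac{2n\ell_n}{L}}\ \ge\ \log\frac2\delta+\sqrt{2n}.
\]
By \eqref{eq:chernoff}, the probability that $\hat r^\cA_n<r^\cA-\varepsilon_n-\eta$ or $\hat r^\cB_n>r^\cB+\varepsilon_n+\eta$ for some $n\ge3$ is at most
\[
\delta\sum_{n\ge3}e^{-\sqrt{2n}}<\delta\int_0^\infty e^{-\sqrt{2x}}\,dx=\delta .
\]
On the complementary event, at every stage,
\begin{equation}\label{eq:good}
\Gamma-D\le a+b .
\end{equation}
In particular $D>-(a+b)$, so $\cB$ is never returned. The rest of the proof is deterministic.

\paragraph{Step 2: one inequality for both arms.}
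Suppose that the algorithm makes another pull. Then $D\le a+b$. For $t\in[-1,1]$, average this inequality and \eqref{eq:good} with weights $\frac{1+t}2$ and $\frac{1-t}2$:
\begin{equation}\label{eq:key}
tD+(1-t)\frac\Gamma2\le a+b .
\end{equation}
\begin{itemize}
\item[--] If $\cA$ is pulled, then $\beta D\ge b-a$, and \eqref{eq:key} with $t=\beta$ gives $a\ge(1-\beta)\Gamma/4$.
\item[--] If $\cB$ is pulled, then $-\beta D\ge a-b$, and \eqref{eq:key} with $t=-\beta$ gives $b\ge(1+\beta)\Gamma/4$.
\end{itemize}
Squaring, we find that an arm $i$ with $n\ge3$ samples is pulled again only if
\begin{equation}\label{eq:count}
n\le K_i\,\ell_n,\qquad\text{where}\quad
K_\cA=\frac{32\sigma^2}{(1-\beta)^2\Gamma^2},\quad
K_\cB=\frac{32\sigma^2}{(1+\beta)^2\Gamma^2}.
\end{equation}
For $\alpha=1$ we have $K_\cA=\infty$, and nothing is claimed about $N_\cA$.

\paragraph{Step 3: counting the pulls.}
Two uses of $\log x\le\sqrt x$ give $\ell_n\le L+\log(3n)\le L+2\sqrt n$. So \eqref{eq:count} forces $\sqrt n\le\sqrt{K_iL}+2K_i$, and
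\begin{equation}\label{eq:N}
N_i\le3+\big(\sqrt{K_iL}+2K_i\big)^2 .
\end{equation}
As $\delta\to0$ we have $\Gamma\to\Delta$, so the right-hand side is $K_iL\,(1+o(1))$. Both bounds of Theorem~\ref{thm:main} follow, because
\[
K_\cB=\frac{8\sigma^2}{\Gamma^2}\,c^*_\alpha
\qquad\text{and}\qquad
K_\cA+K_\cB=\Big(\frac{(\alpha+1)^2}{(\alpha-1)^2}+1\Big)K_\cB=\frac{\alpha^2+1}{(\alpha-1)^2}\,\frac{16\sigma^2}{\Gamma^2}\,c^*_\alpha .
\]
This completes the proof. \qed

\section{Extension to a Fixed Confidence Level and Arbitrary Gaps}\label{sec:ext}

The appendix of \cite{DNCP} also gives a non-asymptotic statement, valid however small the gap is. A margin is then no longer affordable. Only Step 1 needs to change, since Step 2 and \eqref{eq:N} hold for any $\Gamma>0$ that satisfies \eqref{eq:good}. For $C\ge1$, define the increasing function
\[
F(C)=C\Big(\log\frac\kappa\delta+2\log\log\Big(2C\max\Big\{\log\frac\kappa\delta,\ 2\log(2C)\Big\}\Big)\Big).
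\]

\begin{theorem}\label{thm:exact}
Let $\alpha\in[1,\infty]$, $\Delta>0$ and $L\ge3$. Define $K_\cA$ and $K_\cB$ by \eqref{eq:count} with $\Gamma=\Delta$. With probability greater than $1-(3.3\sqrt L+2)\delta$, UCB$_\alpha$ does not return $\cB$ and
\[
R(\tau_d)\le\Delta\,F(K_\cB+1).
\]
If $\alpha>1$, then on the same event it returns $\cA$ at a time $\tau_d\le F(K_\cA+1)+F(K_\cB+1)$.
\end{theorem}

The proof is in Appendices~\ref{app:conc} and~\ref{app:proofs}. The corresponding bounds in \cite[Theorem 12]{DNCP} are $\Delta F(C_1)$ and $F(C_1)+F(C_2)$, with $\kappa=2$ and
\[
C_1=\frac{8\sigma^2}{\Delta^2}c_\alpha+1\ \ge\ K_\cB+1,\qquad
C_2=\frac{(\alpha+1)^2}{(\alpha-1)^2}\,C_1+1\ \ge\ K_\cA+1 .
\]
The two explicit values of $\widetilde\delta$ in \cite[Corollary 10]{DNCP} are at least $(3.3\sqrt{L-1.1}+10)\delta$ and $(14L-1)\delta$ respectively, and both exceed $(3.3\sqrt L+2)\delta$. So Theorem~\ref{thm:exact} contains the non-asymptotic statement as well.

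\section{Conclusion}

The trade-off made by UCB$_\alpha$ is described by two thresholds. With high probability, and up to a vanishing correction, the better arm is pulled only while its width is at least $(1-1/\alpha)\Delta/4$, and the worse arm only while its width is at least $(1+1/\alpha)\Delta/4$. The thresholds always add up to $\Delta/2$, and $\alpha$ decides how this total is shared.

Our results are upper bounds, and do not show that the regret itself is monotone in $\alpha$. We have not treated the extensions of \cite{DNCP} to more arms or to non-iid rewards.

\appendix

\section{Concentration Inequality}\label{app:conc}

The following lemma replaces Step 1 in the proof of Theorem~\ref{thm:exact}. It plays no role in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:lil}
Let $S_n$ be the partial sums of independent, centered, $1$-subGaussian variables. For $L\ge3$,
\[
\PP\big\{\exists n\ge3:\ S_n^2\ge2n\ell_n\big\}\le(1.61\sqrt L+1)\,\delta .
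\]
\end{lemma}

\begin{proof}
Let $(\cF_n)$ be the natural filtration and $Z_n=e^{S_n^2/(2n)}$. For $\theta\in(0,1]$, the Gaussian integral gives
\[
Z_n^\theta=\sqrt{\frac n{2\pi}}\int_{\mathbb R}e^{\sqrt\theta\,\lambda S_n-n\lambda^2/2}\,d\lambda .
\]
The integrand is nonnegative, so we may apply the subGaussian bound under the integral sign. This yields
\[
\EE[Z_{n+1}\mid\cF_n]\le\sqrt{1+\tfrac1n}\,Z_n,
\qquad\text{and}\qquad
\EE Z_n^\theta\le(1-\theta)^{-1/2}\quad\text{for }\theta<1 .
\]

Put $Y_n=\min\{1,e^{-\ell_n}Z_n\}$, and let $T$ be the first $n\ge3$ with $Y_n=1$. The event in the lemma is $\{T<\infty\}$. Since $\ell_n$ increases,
\[
\EE[Y_{n+1}\mid\cF_n]\le\min\big\{1,\ e^{-\ell_n}\EE[Z_{n+1}\mid\cF_n]\big\}\le Y_n+\frac{Y_n}{2n}.
\]
Take expectations in $Y_{\min\{T,m\}}=Y_3+\sum_{n=3}^{m-1}\mathbf 1_{\{T>n\}}(Y_{n+1}-Y_n)$ and let $m\to\infty$, to get
\[
\PP\{T<\infty\}\le\EE Y_3+\sum_{n\ge3}\frac{\EE Y_n}{2n}.
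\]
Choose $\theta=1-\frac1{2L}\in[\frac56,1)$. From $\min\{1,x\}\le x^\theta$ we obtain
\[
\EE Y_n\le e^{-\theta\ell_n}\,\EE Z_n^\theta\le\delta\sqrt{2eL}\,(2\log^2n)^{-\theta}.
\]
Therefore $\PP\{T<\infty\}\le\delta\sqrt L\,h(\theta)$, where
\[
h(\theta)=\sqrt{2e}\,\Big((2\log^23)^{-\theta}+\sum_{n\ge3}\frac{(2\log^2n)^{-\theta}}{2n}\Big).
\]
It remains to evaluate the constant. The summand is convex in $n$, so the series is at most the integral from $5/2$ to infinity, which equals $2^{-\theta}(\log\frac52)^{1-2\theta}/(4\theta-2)$. This gives $h(\frac56)<2.16$ and $h(1)<1.61$. As $h$ is convex, $h(1-\frac1{2L})\le1.61+1.65/L$. Finally, $1.65/\sqrt L<1$.
\end{proof}

\section{UCB$_\alpha$: proof of the non-asymptotic bounds}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Apply Lemma~\ref{lem:lil} to $S_n=n(\hat r^i_n-r^i)/\sigma$ for each arm. With probability greater than $1-(3.3\sqrt L+2)\delta$, we have $|\hat r^i_n-r^i|\le\varepsilon_n$ for both arms and all $n\ge3$. Then \eqref{eq:good} holds with $\Gamma=\Delta$. As in Section~\ref{sec:proof}, $\cB$ is not returned, and \eqref{eq:count} and \eqref{eq:N} hold.

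Fix an arm with $K_i<\infty$. Write $C=K_i+1$ and $N=N_i$, which is finite by \eqref{eq:N}. We have
\begin{equation}\label{eq:self}
N\le C\ell_N=C\Big(\log\frac\kappa\delta+2\log\log N\Big).
\end{equation}
For $N=3$ this holds because $\ell_3\ge3$. For $N>3$, apply \eqref{eq:count} to the last pull: $N\le K_i\ell_{N-1}+1\le C\ell_N$.

If $2\log\log N\le\log\frac\kappa\delta$, then $N\le2C\log\frac\kappa\delta$. Otherwise
\[
\log^2N\le N\le4C\log\log N\le2C\log N,
\]
so $\log N\le2C$, and hence $N\le4C\log(2C)$. In both cases $N\le2C\max\{\log\frac\kappa\delta,\,2\log(2C)\}$. Substituting this in the right-hand side of \eqref{eq:self} gives $N\le F(C)$. The theorem follows from $R(\tau_d)=\Delta N_\cB$ and $\tau_d=N_\cA+N_\cB$.
\end{proof}

\end{document}
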